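# A SHORT PROOF OF SERINKO'S ERGODIC THEOREM FOR THE CORRELATION INTEGRAL IN THE MAX METRIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Serinko proved that, for an ergodic system on $\Re^d$ with the max metric, the empirical correlation integral converges almost surely to the correlation integral, uniformly in the radius. His proof rests on a uniform law of large numbers for balls. A short proof is given here that needs no such law. It uses the pointwise ergodic theorem for indicator functions and the fact that, almost surely, independent random variables tie only at atoms. No regularity of the invariant measure is assumed. The method also covers the Euclidean metric on $\Re^d$. An example on the circle shows that the theorem fails in some compact metric spaces, which answers a question left open by Serinko.

**Keywords:** *correlation integral, Glivenko-Cantelli theorem, pointwise ergodic theorem, measurable rectangles, atoms.*

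**Short Title:** *A Short Proof*

# 1 Introduction

Let $(X,\rho)$ be a separable metric space, and let $T$ be a measurable map of $X$ that preserves a Borel probability measure $\mu$. For $x_0\in X$ write $x_k=T^k(x_0)$, and set

$$\mu_n=\frac1n\sum_{k=0}^{n-1}\delta_{x_k},\qquad P_n=\mu_n\times\mu_n,\qquad P=\mu\times\mu. \tag{1}$$

The *correlation integral* of Grassberger and Procaccia [6] and its empirical version are the distribution functions of $\rho$ under $P$ and $P_n$:

$$C(r)=P(\rho\le r),\qquad C_n(r)=P_n(\rho\le r). \tag{2}$$

The dependence on $x_0$ is suppressed, and "a.s." means for $\mu$-almost every $x_0$. The purpose of this paper is to give a simple proof of the following theorem of Serinko [10, Theorem 1].

**Theorem 1** *Let $X=\Re^d$ carry the max metric, and let $T$ be ergodic. Then*

$$\lim_{n\to\infty}\ \sup_r|C_n(r)-C(r)|=0\qquad a.s. \tag{3}$$

The proof applies unchanged when the orbit is seen through an observable, as in [10, Theorem 2].

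**Theorem 2** *Let $(\Omega,\mathcal F,m,S)$ be an ergodic probability preserving system, and let $h:\Omega\to\Re^d$ be measurable. Define $C$ and $C_n$ by (1) and (2), with the max metric, $\mu=mh^{-1}$ and $x_k=h(S^k\omega)$. Then the limit (3) holds for $m$-almost every $\omega$.*

For ergodic systems, convergence at the continuity points of $C$ goes back to Pesin [9]. Other proofs were given by Aaronson *et al.* [1], Serinko [10] and Manning and Simon [8]. The weak convergence argument is set out briefly, for separable spaces, by Dehling, Giraudo and Volný [5]. What Theorem 1 adds is control at the jumps of $C$. Jumps occur even when $\mu$ has no atoms: for the uniform measure on $\{0,1\}\times[0,1]$, half of all pairs are at distance exactly one.

Serinko handles the jumps by using Fubini's theorem to reduce the problem to

$$\sup_B|\mu_n(B)-\mu(B)|\to0\qquad a.s., \tag{4}$$

where $B$ ranges over the closed balls, and then the open balls, of a given radius. He obtains (4) by adapting a result of Krickeberg [7], and again in an appendix by truncation, quantile grids in each coordinate, and envelope functions. The general theorem of Adams and Nobel [2] on Vapnik-Chervonenkis classes is another source for (4). Quoting such a result shortens the text, but the quoted result then carries the difficulty. Every earlier route to the full theorem known to the author passes through a law of this kind.

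The proof given here neither uses nor proves (4). A *rectangle* is a product $A\times B$ of Borel subsets of $X$. Call a Borel set $E\subset X\times X$ *paved* if it contains a countable union of rectangles with the same $P$-measure as $E$. The ergodic theorem gives $\liminf P_n(E)\ge P(E)$ a.s. for each paved set. Open sets are paved, and this accounts for the continuity points. The new observation is that, in the max metric, the *closed* sets $\{\rho\le r\}$ and $\{\rho\ge r\}$ are paved too. Indeed, an inequality between coordinates of $x$ and $y$ can almost always be split as

$$\pi_j(x)\le q\le\pi_j(y)+r,$$

where $q$ is a rational number or an atom of the $j$th marginal, and each such condition defines a rectangle. Nothing else about the metric is needed.

**Theorem 3** *Let $(X,\rho)$ be separable and let $T$ be ergodic. If $\{\rho\le r\}$ and $\{\rho\ge r\}$ are paved for every $r\ge0$, then (3) holds.*

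The remaining ingredients are classical. Exhausting a set by finite unions of simpler sets is the argument behind the usual criteria for weak convergence [3, Section 2]. Approximation of a kernel by sums of products is used in [1], which treats both almost everywhere continuous kernels and discrete marginals. Paved sets are a slight weakening of the virtually open sets of Vershik, Zatitskiy and Petrov [11]. The passage to uniformity is the quantile step of the Glivenko-Cantelli theorem [4, Section 20]. Serinko quotes this step, and it is written out below.

Section 2 examines two other metrics. Section 3 contains the proofs of Theorems 1 through 3. It does not depend on Section 2 and may be read first.

# 2 Ergodic Theorems for Other Metrics

*Example 1.* THE EUCLIDEAN METRIC. The next statement can also be reached through (4) and [2], since Euclidean balls form a Vapnik-Chervonenkis class. Theorem 3 gives an elementary proof.

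**Lemma 1** *If $X=\Re^d$ carries the Euclidean metric and $T$ is ergodic, then (3) holds.*

**Proof:** Fix $r\ge0$. The sets $\{\rho<r\}$ and $\{\rho>r\}$ are open, so by Theorem 3 it is enough to pave $\{\rho=r\}$. Define maps into $\Re^{d+2}$ by

$$u(x)=(1,\,x,\,|x|^2),\qquad v(y)=(|y|^2-r^2,\,-2y,\,1).$$

Then $\rho(x,y)=r$ if and only if $u(x)\cdot v(y)=0$. Put $\lambda=\mu u^{-1}$. For $0\le k\le d+2$, choose a countable family $\mathcal V_k$ of $k$-dimensional linear subspaces whose union has the largest possible $\lambda$-measure. The maximum is attained, by merging a maximizing sequence of families. Let $\mathcal V=\bigcup_k\mathcal V_k$.

Every linear subspace $H$ is covered, up to a $\lambda$-null set, by the members of $\mathcal V$ contained in it. This follows by induction on $k=\dim H$. If $H\in\mathcal V_k$, it is immediate. Otherwise, maximality shows that $H$ is covered up to a null set by the countably many subspaces $H\cap V$, $V\in\mathcal V_k$, each of smaller dimension.

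The rectangles $u^{-1}(V)\times v^{-1}(V^\perp)$, $V\in\mathcal V$, lie in $\{\rho=r\}$. For fixed $y$, the choice $H=v(y)^\perp$ shows that they cover $\mu$-almost all of the section $\{x:\rho(x,y)=r\}$. By Fubini's theorem they pave $\{\rho=r\}$. ∎

*Example 2.* A METRIC ON THE CIRCLE. Serinko [10] left open whether (3) holds in every separable metric space. It does not. The construction adapts an idea used for discontinuous kernels in [1, Example 4.1] and [5, Section 4], namely that the kernel can recognize pairs of points lying on one orbit.

Let $X=\Re/\mathbb Z$, let $\mu$ be Lebesgue measure, and let $T(x)=x+\alpha$ with $\alpha$ irrational. This system is ergodic. Write $\|t\|$ for the usual distance from $t$ to $0$.

**Lemma 2** *There is a metric on $X$, bi-Lipschitz equivalent to the usual one, for which $C(1)>1/2$ while $C_n(1)\to1/4$ for every $x_0$.*

**Proof:** Choose an open set $G=-G$ that contains every integer multiple of $\alpha$ and has $\mu(G)<1/2$. Let $g(t)$ be the usual distance from $t$ to $X\setminus G$, and put

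$$w(t)=\min\{8\|t\|,\ 1+g(t)\},\qquad\rho(x,y)=w(x-y).$$

The function $w$ is even, and $\|t\|\le w(t)\le8\|t\|$. Since $g$ is 1-Lipschitz and $0\le g\le1/2$, the value $w(s+t)$ is at most each of

$$8\|s\|+8\|t\|,\qquad 8\|s\|+1+g(t),\qquad 1+g(s)+8\|t\|,\qquad 2+g(s)+g(t).$$

Thus $w$ is subadditive and $\rho$ is a metric.

Now $w(t)\le1$ exactly when $\|t\|\le1/8$ or $t\notin G$. Hence $C(1)\ge1-\mu(G)>1/2$. On the other hand, every difference $x_i-x_j$ lies in $G$, so

$$C_n(1)=\int\mu_n\big([x-\tfrac18,\,x+\tfrac18]\big)\,\mu_n(dx).$$

By Weyl's equidistribution theorem, for every $x_0$ one has $\mu_n(I)\to\mu(I)$ uniformly over arcs $I$. Therefore $C_n(1)\to1/4$. ∎

**Remark 1** *Every proof of Theorem 1 must therefore use something about the metric beyond its topology. Below, this happens only in Step 1.*

# 3 The Proofs

The dynamics enter only through Birkhoff's pointwise ergodic theorem, in the following form: for each Borel set $A$,

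$$\mu_n(A)\to\mu(A)\qquad a.s. \tag{5}$$

**Proof of Theorem 1:**

*Step 1. For each $r$, the sets $\{\rho\le r\}$ and $\{\rho\ge r\}$ are paved.* Let $L=\{\pm\pi_1,\dots,\pm\pi_d\}$ be the signed coordinate functions, so that

$$\rho(x,y)=\max_{f\in L}\,\big(f(x)-f(y)\big).$$

Let $Q$ be the countable set consisting of the rationals and all $q$ such that $\mu(f=q)>0$ for some $f\in L$. Then

$$\{\rho\le r\}\ \supset\ \bigcap_{f\in L}\ \bigcup_{q\in Q}\ \{(x,y):f(x)\le q\le f(y)+r\}, \tag{6}$$

$$\{\rho\ge r\}\ \supset\ \bigcup_{f\in L}\ \bigcup_{q\in Q}\ \{(x,y):f(x)\ge q\ge f(y)+r\}. \tag{7}$$

The sets in braces on the right are rectangles, and a finite intersection of rectangles is a rectangle. So both right sides are countable unions of rectangles.

There is a rational between any two distinct reals. Hence a pair can belong to a left side without belonging to the corresponding right side only if $f(x)=f(y)+r\notin Q$ for some $f\in L$. For each fixed $y$, the set of such $x$ is $\mu$-null by the choice of $Q$. By Fubini's theorem, these pairs form a $P$-null set.

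*Step 2. If $E$ is paved, then $\liminf_nP_n(E)\ge P(E)$ a.s.* By (5),

$$P_n(A\times B)=\mu_n(A)\,\mu_n(B)\to P(A\times B)\qquad a.s.$$

The union $E_N$ of the first $N$ paving rectangles is a finite disjoint union of rectangles. So $\liminf_nP_n(E)\ge\lim_nP_n(E_N)=P(E_N)$ a.s., and $P(E_N)\uparrow P(E)$ as $N\to\infty$.

Applied to the two sets of Step 1, this gives, for each $r$,

$$\liminf_{n}C_n(r)\ge C(r),\qquad\limsup_{n}C_n(r^-)\le C(r^-)\qquad a.s. \tag{8}$$

*Step 3. Uniformity.* Fix an integer $M\ge2$. For $0<k<M$ let $r_k=\min\{r:C(r)\ge k/M\}$, so that $r_k\ge0$ and $C(r_k^-)\le k/M\le C(r_k)$. By (8), a.s. for all large $n$,

$$C_n(r_k)\ge\frac{k-1}{M},\qquad C_n(r_k^-)\le\frac{k+1}{M},\qquad0<k<M.$$

Put $r_0=-\infty$ and $r_M=\infty$. If $r_k\le r<r_{k+1}$, monotonicity gives

$$\frac kM\le C(r)\le\frac{k+1}M,\qquad\frac{k-1}M\le C_n(r)\le\frac{k+2}M.$$

Thus $\limsup_n\sup_r|C_n(r)-C(r)|\le2/M$ a.s. Letting $M\to\infty$ yields (3). ∎

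**Proof of Theorem 2:**

Birkhoff's theorem, applied to the indicator of $h^{-1}(A)$, gives (5) for $m$-almost every $\omega$. No other property of the sequence $\{x_k\}$ was used above. ∎

**Proof of Theorem 3:**

The hypothesis is the conclusion of Step 1 for $r\ge0$. Steps 2 and 3 use only this and (5). ∎
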